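# Classification of Atomless Parameter Processes Admitting Exact LMI Conditions for Gain-Scheduled $H_2$ Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which stochastic processes in the coefficients of a discrete-time linear system allow $H_2$ state-feedback synthesis to be solved exactly by linear matrix inequalities (LMIs). Gains scheduled on the past of the process are considered first. For every process with atomless marginal distributions, an exact semialgebraic condition on finitely many second-moment matrices is shown to exist if and only if the process has finitely many predictive states. The system is then a Markov jump system with white coefficients, and the condition can be taken to be an LMI. The proof reduces a Riccati equation modulo a prime and applies Christol's theorem. Constant gains are considered next. For every fixed process that is identically distributed but not independent, computing the optimal $H_2$ performance is shown to be strongly NP-hard under Turing reductions.

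## I. Introduction

This paper deals with discrete-time linear systems whose coefficient matrices are functions of a stochastic process $\xi$. Necessary and sufficient LMI conditions for $H_2$ state-feedback synthesis are available for two kinds of $\xi$. One is the independent and identically distributed (i.i.d.) process with arbitrary distribution, treated by Hosoe, Okamoto and Hagiwara [1]; see also [2], [3]. The other is the observed finite Markov chain, possibly accompanied by white noise [4], [5].

Hosoe and Hagiwara [6] gave Lyapunov inequalities for general processes. It is noted in [1] that these are hard to compute with, and the above two classes are singled out there as tractable ones. Studies of other classes have led to weaker conclusions. Markov processes on general spaces give infinite-dimensional Riccati equations [7] and gridding methods [8]. Hidden or unobserved modes give sufficient LMIs [9], [10]. This raises the question of whether a third tractable class exists. The question matters for networked control, since correlated delays are commonly described by hidden Markov, autoregressive or queueing models.

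This paper answers it in terms of the number $N(\xi)$ of distinct conditional laws of the future of $\xi$ given its past.

1. Let each $\xi_k$ have an atomless distribution. Synthesis of gains scheduled on the past of $\xi$ has an exact finite condition if and only if $N(\xi)<\infty$ (Theorem 2). A finite condition means any semialgebraic condition on finitely many second-moment matrices of the plant. Thus bilinear matrix inequalities and coupled Riccati equations are excluded together with LMIs. Neither stationarity nor a Markov property is assumed, and every process is covered once an independent continuous white noise is appended.
2. Let $\xi_1$ not be almost surely constant. Synthesis of constant gains is an LMI problem if $N(\xi)=1$, and is strongly NP-hard for each fixed process with $N(\xi)>1$ (Theorem 3). Hence no weakening of the independence assumed in [1] is harmless.

The LMI for $N(\xi)<\infty$ (Theorem 1) combines known arguments [1], [4], [5]; the contribution lies in the two converses. Predictive states are the causal states of Crutchfield and Young [11]. Transcendence was used to exclude rational criteria for simultaneous stabilization in [12], and reduction modulo primes is a known way of proving transcendence of power series [13]. The new step here is a scalar plant whose optimal cost, reduced modulo a prime, encodes all the transitions between predictive states. Obstructions to convexifying deterministic problems are studied in [14], and structured feedback and static output feedback are known to be NP-hard [15]–[17]. In Theorem 3, by contrast, the whole state is measured and the gain is unconstrained.

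Section II introduces the systems and the notion of a finite condition. Sections III and IV treat scheduled and constant gains, respectively. Section V gives examples, and Section VI closes with the remaining questions.

The sets of real numbers and non-negative integers are written $\mathbf R$ and $\mathbf N_0$, and $\mathbf F_q$ is the field with $q$ elements. The symbol $\|\cdot\|$ stands for the Euclidean or Frobenius norm, $\mathrm{row}(M)$ for the row vector listing the entries of $M$, and $e_i$ for a unit vector. The indicator of a set $U$ is $1_U$. A Borel function is called *simple* if it takes finitely many values.

## II. Discrete-Time Linear Systems with General Stochastic Dynamics and Finite Conditions

### A. System Class and $H_2$ Norm

Let $\xi=(\xi_k)_{k\in\mathbf N_0}$ be a process in $\mathbf R^Z$. Let $\mathcal F_k$ be generated by $\xi_0,\dots,\xi_{k-1}$, and put $E_k[\cdot]:=E[\cdot\,|\,\mathcal F_k]$. Consider the plant

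$$
\begin{bmatrix}x_{k+1}\\ z_k\end{bmatrix}=M(\xi_k)\begin{bmatrix}x_k\\ w_k\\ u_k\end{bmatrix},\qquad
M=\begin{bmatrix}A&B_w&B_u\\ C&D_w&D_u\end{bmatrix},
\tag{1}
$$

where $M$ is a Borel function satisfying the following assumption.

**Assumption 1.** There exists $c$ such that $E_k[\|M(\xi_k)\|^2]\le c$ a.s. for all $k$.

The plant is called simple if $M$ is, in which case the assumption is automatic. We use the feedback $u_k=F_kx_k$. A *scheduled gain* is a uniformly bounded sequence $F=(F_k)$ of $\mathcal F_k$-measurable matrices. A *constant gain* is a single deterministic matrix.

**Definition 1.** A gain is stabilizing if there exist $a>0$ and $\lambda\in(0,1)$ such that, for $w\equiv0$, every $k_0$ and every deterministic $x_{k_0}$,

$$E_{k_0}[\|x_k\|^2]\le a\lambda^{k-k_0}\|x_{k_0}\|^2\quad\text{a.s.}\quad(k\ge k_0).$$

As in [1], the $H_2$ norm of the closed-loop system $G_F$ is defined by

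$$\|G_F\|_2^2:=\sum_i\sum_{k\ge0}E[\|z^{(i)}_k\|^2],$$

where $z^{(i)}$ is the response to $x_0=0$, $w_0=e_i$ and $w_k=0$ $(k\ge1)$. A level $\gamma>0$ is *achieved* by $F$ if $F$ is stabilizing and $\|G_F\|_2<\gamma$. The infimum of $\|G_F\|_2^2$ over stabilizing scheduled gains is written $J(M)$, and that over stabilizing constant gains $J_{\rm c}(M)$.

### B. Predictive States

**Definition 2.** The *predictive state* $S_k$ is the conditional law of $(\xi_k,\xi_{k+1},\dots)$ given $\mathcal F_k$. The number $N(\xi)$ is the least cardinality of a finite set containing $S_k$ a.s. for all $k\ge1$. It is $\infty$ if there is no such set.

Thus $N(\xi)=1$ if and only if $\xi_1,\xi_2,\dots$ are i.i.d. and independent of $\xi_0$.

Suppose that each $S_k$ takes finitely many values a.s. Let $\mathcal S$ be the countable set of values taken with positive probability at some $k\ge1$. For $s\in\mathcal S$, let $\mu_s$ be its first marginal. Let $\delta(s,y)$ be the conditional law, under $s$, of the remaining coordinates given that the first equals $y$. Then $\xi_k$ has conditional law $\mu_{S_k}$, and

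$$S_{k+1}=\delta(S_k,\xi_k)\quad\text{a.s.}$$

Let $\mu_{ss'}$ be the restriction of $\mu_s$ to $\{y:\delta(s,y)=s'\}$, and put $\mu_{0s'}:=\Pr(\xi_0\in\cdot\,,\ S_1=s')$.

If $N(\xi)<\infty$, then $(S_k)$ is a finite Markov chain known to the controller, and the $\xi_k$ are conditionally independent given this chain. The plant is therefore a Markov jump system with white coefficients. A finite chain $\theta$ whose current mode is observed corresponds to $\xi_k=(\theta_k,\theta_{k+1})$.

### C. Finite Conditions

The LMI of [1] depends on the plant through a second-moment matrix, and the LMIs for Markov jump systems depend on one such matrix per mode. The following definition retains this feature and drops linearity.

**Definition 3.** The process $\xi$ *admits a finite condition* if there exist finite Borel measures $\nu_1,\dots,\nu_m$ on $\mathbf R^Z$, depending only on $\xi$, with the following property. For each choice of dimensions in (1), there is a semialgebraic set $\mathcal K$ such that, for every simple plant and every $\gamma>0$, the level $\gamma$ is achieved by some scheduled gain if and only if

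$$(\Gamma_1,\dots,\Gamma_m,\gamma)\in\mathcal K,\qquad \Gamma_j:=\int\mathrm{row}(M)^T\mathrm{row}(M)\,d\nu_j .$$

By the Tarski–Seidenberg theorem [18], this covers the solvability of any finite system of polynomial matrix equations and inequalities in the $\Gamma_j$, $\gamma$ and auxiliary variables. The size of the system may grow arbitrarily fast with the dimensions, and its coefficients may be arbitrary real numbers.

A finite condition has two consequences.

- **(F1)** Simple plants with the same dimensions and the same $\Gamma_j$ have the same $J$.
- **(F2)** Let $M_t$ be constant on the cells of a fixed finite partition, with values semialgebraic in $t$, where $t$ ranges over a nonempty open semialgebraic set. If $J(M_t)$ is finite there, then $Q(t,J(M_t))=0$ for some nonzero real polynomial $Q$.

Indeed, $J(M_t)$ is a semialgebraic function of $t$, and every such function satisfies a nonzero polynomial equation [18].

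## III. Gain-Scheduled $H_2$ Synthesis

### A. LMI Condition under Finitely Many Predictive States

Let $N(\xi)<\infty$, and let $r$ be the number of entries of $M$. For $s\in\mathcal S\cup\{0\}$ and $s'\in\mathcal S$, choose constant matrices $M^{(l)}_{ss'}$ with

$$\sum_{l=1}^r\mathrm{row}(M_{ss'}^{(l)})^T\mathrm{row}(M_{ss'}^{(l)})=\int\mathrm{row}(M)^T\mathrm{row}(M)\,d\mu_{ss'}. \tag{2}$$

Stack their $A$-blocks vertically, in the lexicographic order of $(s',l)$, to form $\widetilde A_s$. Define $\widetilde B_{ws},\widetilde B_{us},\widetilde C_s,\widetilde D_{ws},\widetilde D_{us}$ in the same way.

**Theorem 1.** Suppose that $N(\xi)<\infty$ and that Assumption 1 holds. For given $\gamma>0$, the following two conditions are equivalent.

1. The level $\gamma$ is achieved by a scheduled gain.
2. There exist $X_s>0$, $Y_s$ $(s\in\mathcal S)$ and $R=R^T$ such that, with $\mathbf X:=\mathrm{diag}_{s'}(I_r\otimes X_{s'})$,

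$$
\begin{bmatrix}X_s&*&*\\ \widetilde A_sX_s+\widetilde B_{us}Y_s&\mathbf X&*\\ \widetilde C_sX_s+\widetilde D_{us}Y_s&0&I\end{bmatrix}>0\quad(s\in\mathcal S), \tag{3}
$$

$$
\begin{bmatrix}R-\widetilde D_{w0}^T\widetilde D_{w0}&*\\ \widetilde B_{w0}&\mathbf X\end{bmatrix}>0,\qquad \mathrm{tr}(R)<\gamma^2, \tag{4}
$$

where $*$ is determined by symmetry. In this case $F_k=Y_{S_k}X_{S_k}^{-1}$ $(k\ge1)$ achieves $\gamma$, for any $F_0$.

*Proof.* Put $P_s=X_s^{-1}$ and $K_s=Y_sP_s$. By (2) and Schur complements, condition 2 is equivalent to the existence of $P_s>0$ and $K_s$ with

$$\int\big\{(A+B_uK_s)^TP_{\delta(s,\cdot)}(A+B_uK_s)+(C+D_uK_s)^T(C+D_uK_s)\big\}\,d\mu_s<P_s, \tag{5}$$

$$E\big[\mathrm{tr}\big(D_w(\xi_0)^TD_w(\xi_0)+B_w(\xi_0)^TP_{S_1}B_w(\xi_0)\big)\big]<\gamma^2. \tag{6}$$

2⇒1: Let $V_k=x_k^TP_{S_k}x_k$. Since $\mathcal S$ is finite, (5) gives $\lambda<1$ such that $E_k[V_{k+1}+\|z_k\|^2]\le\lambda V_k$ for $k\ge1$ when $w_k=0$. With Assumption 1 at $k=0$, this proves stability. Summing over $k$ bounds $\|G_F\|_2^2$ by the left-hand side of (6).

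1⇒2: Let $F$ achieve $\gamma$, and take $\epsilon>0$. Define $P_s^{[0]}=0$ and

$$x^TP_s^{[i+1]}x=\min_u\Big\{\epsilon\|x\|^2+\epsilon\|u\|^2+\int\big(\|Cx+D_uu\|^2+(Ax+B_uu)^TP^{[i]}_{\delta(s,\cdot)}(Ax+B_uu)\big)d\mu_s\Big\}.$$

This sequence is nondecreasing in $i$. By induction, $x^TP^{[i]}_{S_k}x$ is at most the conditional cost of $F$ started from $x$ at time $k$, with stage cost $\|z\|^2+\epsilon\|x\|^2+\epsilon\|u\|^2$. That cost is at most a constant times $\|x\|^2$. Hence $P_s^{[i]}$ converges to a fixed point $P_s\ge\epsilon I$, and the corresponding minimizer $u=K_sx$ satisfies (5). The same comparison bounds the left-hand side of (6) by $\|G_F\|_2^2+O(\epsilon)$. A small $\epsilon$ thus gives (6). ∎

### B. Necessity of Finitely Many Predictive States

The main result of the paper is the following converse.

**Theorem 2.** Suppose that the distribution of each $\xi_k$ is atomless. The following two conditions are equivalent.

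1. The process $\xi$ admits a finite condition.
2. $N(\xi)<\infty$.

The proof uses three classical facts.

- **(L)** (Lyapunov's convexity theorem [19, Theorem 5.5].) Given finitely many atomless finite measures and a positive integer $q$, every Borel set can be split into $q$ Borel parts that have equal mass under each of the measures.
- **(V)** ([20, Chapters 5 and 7].) A finitely generated subring of $\mathbf R$ has a homomorphism $\varphi$ onto a finite field $\mathbf F_q$. It extends to a homomorphism from a valuation ring $\mathcal O$ of $\mathbf R$ to the algebraic closure of $\mathbf F_q$, whose kernel is the maximal ideal. In particular, elements with nonzero image are units, and $x\in\mathcal O$ or $1/x\in\mathcal O$ for each real $x\neq0$.
- **(C)** (Christol's theorem [21], in the multivariate form of [22].) For $r\in\{0,\dots,q-1\}^d$, define $\mathcal C_r\big(\sum_ic_it^i\big):=\sum_ic_{qi+r}t^i$, where $i\in\mathbf N_0^d$. If $v\in\mathbf F_q[[t_1,\dots,t_d]]$ is algebraic over $\mathbf F_q(t)$, then finite compositions of the $\mathcal C_r$ map $v$ to only finitely many series.

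We also use *delay lines*. The delay line with simple gains $g_0,\dots,g_{l-1}$ and input $v$ is the system

$$\zeta^1_{k+1}=g_0(\xi_k)v_k,\qquad \zeta^{i+1}_{k+1}=g_i(\xi_k)\zeta^i_k\quad(1\le i<l).$$

Its output $\zeta^l$ satisfies $\zeta^l_{k+l}=v_k\prod_ig_i(\xi_{k+i})$.

*Proof of Theorem 2.* 2⇒1: Use Theorem 1 with the measures $\mu_{ss'}$ and $\mu_{0s'}$, and regard the factors in (2) as auxiliary variables.

1⇒2: The atoms of $\nu_1,\dots,\nu_m$ form a countable set, which $\xi$ a.s. never visits. Setting $M=0$ on this set does not change the control problem. Hence Definition 3 remains valid when each $\nu_j$ is replaced by its atomless part, and we make this replacement. Let $W$ be the linear span of the $\nu_j$. The argument has five steps.

**(Step 1)** *Each $S_k$ takes finitely many values a.s., and $\mu_{ss'}\in W$ for all $s,s'\in\mathcal S$.*

Fix $k\ge1$, non-negative simple functions $f_0,\dots,f_{k-1}$, and numbers $t_1,\dots,t_l\ge0$. Fix also rectangles $\mathcal R_1,\dots,\mathcal R_l$ in $(\mathbf R^Z)^{\mathbf N_0}$, each restricting finitely many coordinates to Borel sets.

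Consider the following plant with scalar $w$ and $u$. The input $w$ feeds a delay line with output $y$ and simple gains $g_0,\dots,g_{k-1}$ satisfying $g_i^2=f_i$. The input $u$ feeds $l$ delay lines. The $j$th has the indicators of the sides of $\mathcal R_j$ as gains, and output $y^j$. Put

$$z=(y+u,\ \sqrt{t_1}\,y^1,\dots,\sqrt{t_l}\,y^l).$$

The impulse gives $y_k=\prod_ig_i(\xi_i)$, and $y$ vanishes at all other times. The squared $H_2$ norm is

$$\sum_{i\ge1}E\Big[(y_i+u_i)^2+u_i^2\sum_jt_jS_i(\mathcal R_j)\Big].$$

Let $X:=\sum_jt_jS_k(\mathcal R_j)$. The minimum is attained by $u_k=-y_k/(1+X)$ and $u_i=0$ for $i\neq k$. This gain is bounded, and it is stabilizing because the state vanishes within a fixed number of steps. Thus

$$J=E\Big[\frac{X}{1+X}\prod_{i=0}^{k-1}f_i(\xi_i)\Big]. \tag{7}$$

Fix $i$ and all entries of $M$ other than $g_i$. Take a finite partition on whose cells these entries and $f_i$ are constant. Bisect each cell by (L), and let $g_i=\sqrt{f_i}$ on one half and $g_i=-\sqrt{f_i}$ on the other. All cross moments between $g_i$ and the other entries then vanish under each $\nu_j$. By (F1), the value (7) depends on $f_i$ only through the numbers $\int f_i\,d\nu_j$.

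For a bounded $\sigma(S_k)$-measurable $Y$, define the signed measure

$$\rho_Y(U):=E[Y1_U(\xi_0,\dots,\xi_{k-1})].$$

The expression (7) extends multilinearly to signed simple $f_i$, and it factors through the moment map in each argument. Hence, for $Y=X/(1+X)$, the measure $\rho_Y$ belongs to the finite-dimensional space $W^{\otimes k}$ spanned by products of the $\nu_j$.

The variables $Y$ with $\rho_Y\in W^{\otimes k}$ form a vector space closed under bounded pointwise limits. Differentiation at $t=0$ shows that this space contains every nonconstant monomial in the $S_k(\mathcal R_j)$. It contains $1$, since a rectangle may be the whole space. By the monotone class theorem, it contains every bounded $\sigma(S_k)$-measurable $Y$.

The map $Y\mapsto\rho_Y$ is injective up to null sets, because $Y$ is $\mathcal F_k$-measurable. Therefore $L^\infty(\sigma(S_k))$ is finite-dimensional, and $S_k$ takes finitely many values a.s.

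Finally, let $\Pr(S_k=s)>0$, and write this event as $\{(\xi_0,\dots,\xi_{k-1})\in U\}$. Apply the above at time $k+1$ to $Y=1_{\{S_{k+1}=s'\}}$. This gives $\Pr(S_k=s)\,\mu_{ss'}=\rho_Y(U\times\cdot)\in W$.

**(Step 2)** *The set $\{\mu_s:s\in\mathcal S\}$ is finite.*

For a Borel set $U$ and $t>0$, consider the scalar plant

$$x_{k+1}=x_k/2+w_k,\qquad z_k=\big(x_k+u_k,\ \sqrt t\,1_U(\xi_k)u_k\big).$$

Let $a_1,a_2,\dots$ be the distinct nonzero values of $\mu_s(U)$, $s\in\mathcal S$. Minimizing over each $u_k$ gives

$$J(t)=\sum_{k\ge1}4^{1-k}E\Big[\frac{t\mu_{S_k}(U)}{1+t\mu_{S_k}(U)}\Big]=\sum_ic_i\frac{a_it}{1+a_it},$$

where $c_i>0$ and $\sum_ic_i<\infty$. This function is holomorphic off $(-\infty,-1]$, so the equation $Q(t,J(t))=0$ from (F2) holds in the upper half plane.

At $t=-1/a_i+\sqrt{-1}\,\epsilon$, every term has positive imaginary part, and that of the $i$th term is $c_i/(a_i\epsilon)$. Hence $|J(t)|\to\infty$ as $\epsilon\downarrow0$. The leading coefficient of $Q$ in its second variable must then vanish at $-1/a_i$, so there are only finitely many $a_i$.

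Now $\mu_s=\sum_{s'}\mu_{ss'}$ lies in $W$, and the elements of $W$ are separated by their values on finitely many sets $U$. The claim follows.

**(Step 3)** *Reduction to a finite alphabet.*

For each of the finitely many measures $\mu=\mu_s$, the indicators $1_U$ with $1_U\mu\in W$ span a finite-dimensional subspace of $L^1(\mu)$. Choose a basis consisting of such indicators. Let $U_1,\dots,U_d$ be the partition generated by all these sets and the separating sets of Step 2, and put $p_{sa}:=\mu_s(U_a)$.

By Step 1, each set $\{y:\delta(s,y)=s'\}$ is a union of cells up to a $\mu_s$-null set. We have thus obtained the following properties.

- The numbers $p_{sa}$ range over a finite set.
- The vector $(p_{s1},\dots,p_{sd})$ determines $\mu_s$.
- If $p_{sa}>0$, then $\delta(s,\cdot)$ equals a single state $\delta(s,a)$, $\mu_s$-a.e. on $U_a$.

In sums over $a$ below, terms with $p_{sa}=0$ are omitted. It remains to show that this countable automaton is finite.

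**(Step 4)** *A plant whose Riccati equation contains a $q$th power.*

Let $\mathcal P$ consist of $0$ and the numbers $p_{sa}$. Apply (V) to the ring generated by $\mathcal P$ and the inverses of the nonzero differences of its elements. The resulting $\varphi$ is injective on $\mathcal P$. Let $\ell$ be the characteristic of $\mathbf F_q$.

By (L), split each $U_a$ into $U_{a1},\dots,U_{aq}$ with equal masses under every $\nu_j$. Then $\mu_s(U_{ab})=p_{sa}/q$ for all $s$. Fix $s_1$ with $\Pr(S_1=s_1)>0$, and let $B_w$ be an indicator with $B_w(\xi_0)=1_{\{S_1=s_1\}}$.

Take parameters $\sigma_{ab}>0$ with $\sum_{a,b}\sigma_{ab}<1/(3q)$. Consider the plant with scalar state and inputs $u^{ab}$ given, when $\xi_k\in U_{ab}$, by

$$x_{k+1}=\sqrt{q\sigma_{ab}}\,x_k+\sqrt{\ell b}\,u_k^{ab}+B_w(\xi_k)w_k,\qquad z_k=(x_k,\ u_k^{ab}). \tag{8}$$

For $P\ge0$ we have $\min_u\{u^2+P(\alpha+\beta u)^2\}=\alpha^2P/(1+\beta^2P)$. The Bellman equation for the value function $P_sx^2$ is therefore

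$$P_s=1+\sum_{a}p_{sa}\sum_{b=1}^q\frac{\sigma_{ab}P_{\delta(s,a)}}{1+\ell b\,P_{\delta(s,a)}}\qquad(s\in\mathcal S). \tag{9}$$

On the complex disc $|P-1|\le1/2$, the function $P/(1+\ell bP)$ is bounded by $3/2$, and its derivative is bounded by $1$. Hence, for complex $\sigma$ with $\sum|\sigma_{ab}|<1/(3q)$, the right-hand side of (9) is a contraction of the set $\sup_s|P_s-1|\le1/2$ into itself. Its fixed point $P_s(\sigma)$ is a uniform limit of iterates, so it is holomorphic in $\sigma$. It is real for positive $\sigma$.

For positive $\sigma$, the minimizing gain is bounded and gives $x_{k+1}^2\le x_k^2/3$, so it is stabilizing. Under any stabilizing gain, (9) yields

$$P_{S_k}x_k^2\le E_k\big[\|z_k\|^2+P_{S_{k+1}}x_{k+1}^2\big]\qquad(k\ge1),$$

with equality for the minimizing gain. Summation gives $J=\Pr(S_1=s_1)P_{s_1}(\sigma)$. By (F2) and analytic continuation, $Q(\sigma,P_{s_1}(\sigma))=0$ near $\sigma=0$ for some polynomial $Q\ne0$.

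Define real numbers $\alpha_b$ by the partial fraction expansion

$$\frac{P^q}{\prod_{b=1}^q(1+\ell bP)}=\sum_{b=1}^q\frac{\alpha_bP}{1+\ell bP}.$$

Let $V_s(t)$ be the Taylor series of $P_s$ on the subspace $\sigma_{ab}=\alpha_bt_a$. By (9),

$$V_s=1+\sum_ap_{sa}\,t_a\,\frac{V_{\delta(s,a)}^{\,q}}{\prod_{b=1}^q\big(1+\ell b\,V_{\delta(s,a)}\big)}. \tag{10}$$

The series $V_{s_1}$ is still algebraic. To see this, complete $t$ to a system of linear coordinates on the $\sigma$-space. For each additional coordinate in turn, divide $Q$ by the highest power of that coordinate dividing it, and then set the coordinate to zero. Each such operation preserves the identity and leaves a nonzero polynomial. We obtain $Q_1\ne0$ with $Q_1(t,V_{s_1}(t))=0$.

**(Step 5)** *Reduction modulo $\ell$.*

Every $V_s$ has constant term $1$, and every $1+\ell b$ is a unit of $\mathcal O$. Induction on the degree in (10) shows that all coefficients of all $V_s$ lie in $\mathcal O$. Let $v_s$ be the image of $V_s$ under $\varphi$. The denominators in (10) reduce to $1$, so that

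$$v_s=1+\sum_a\varphi(p_{sa})\,t_a\,v_{\delta(s,a)}^{\,q}.$$

By the same induction, the coefficients of $v_s$ lie in $\mathbf F_q$. Thus $v_s(t)^q=v_s(t_1^q,\dots,t_d^q)$, and it follows that

$$\mathcal C_{e_a}v_s=\varphi(p_{sa})\,v_{\delta(s,a)}, \tag{11}$$

where the right-hand side is read as $0$ if $p_{sa}=0$.

Since $\mathcal O$ is a valuation ring, we can divide $Q_1$ by one of its coefficients so that all coefficients lie in $\mathcal O$ and one equals $1$. Its image under $\varphi$ is then a nonzero polynomial annihilating $v_{s_1}$, with coefficients in a finite extension of $\mathbf F_q$. Hence $v_{s_1}$ is algebraic over $\mathbf F_q(t)$.

Recall that $\varphi(p_{sa})\neq0$ whenever $p_{sa}>0$. By (C) and (11), the states reachable from $s_1$ give only finitely many series $v_s$.

We finally show that $v_s$ determines $s$. Suppose that $v_s=v_{s'}$. The constant terms in (11) give $\varphi(p_{sa})=\varphi(p_{s'a})$, and hence $p_{sa}=p_{s'a}$, for all $a$. Thus $\mu_s=\mu_{s'}$, and (11) also gives $v_{\delta(s,a)}=v_{\delta(s',a)}$ whenever $p_{sa}>0$. By induction on the number of coordinates, $s$ and $s'$ have the same finite-dimensional marginals. Therefore $s=s'$.

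Consequently, finitely many states are reachable from $s_1$. Every state in $\mathcal S$ is reachable from one of the finitely many values of $S_1$. This proves $N(\xi)<\infty$. ∎

The atomless assumption holds as soon as the coefficients may also depend on a continuous white noise, as they may in [1].

**Corollary 1.** Let $\theta$ be an arbitrary process in a Euclidean space. Let $\eta$ be an i.i.d. process with atomless distribution, independent of $\theta$. Then $\xi=(\theta,\eta)$ admits a finite condition if and only if $N(\theta)<\infty$.

*Proof.* Each $\xi_k$ is atomless. The predictive state of $\xi$ is the product of that of $\theta$ and the law of $\eta$, so $N(\xi)=N(\theta)$. ∎

## IV. Constant-Gain $H_2$ Synthesis

### A. Synthesis Problem

We next turn to the constant gains considered in [1]. If $N(\xi)=1$, the gain in Theorem 1 can be taken constant, and (3), (4) solve the problem exactly.

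To discuss the other processes, fix $\xi$ and a finite Borel partition of $\mathbf R^Z$. An instance is a list of rational matrices, giving the value of $M$ on each cell. The task is to compute $J_{\rm c}(M)$ with error at most $1/10$. The process is not part of the input.

### B. Hardness for Each Fixed Process

**Theorem 3.** Suppose that $N(\xi)>1$ and that $\xi_1$ is not a.s. constant. There exists a finite partition, depending only on $\xi$, for which the above task is NP-hard under polynomial-time Turing reductions. This holds even for open-loop stable plants whose entries have polynomially bounded numerators and denominators.

*Proof.* Let $H$ be an $m\times n$ matrix of non-negative integers with all row sums equal to $4$. Deciding whether $H\tau=0$ for some $\tau\in\{-1,1\}^n$ is the exactly-two-in-four satisfiability problem, which is NP-complete by Schaefer's theorem [23]. We reduce from it in four steps.

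**(Step 1)** *Choice of the partition.*

Take a Borel indicator $\psi$ with $0<E[\psi(\xi_1)]<1$. Given a finite partition, call an event a *history of length $k\ge1$* if it has positive probability and specifies the cells of $\xi_0,\dots,\xi_{k-1}$.

There exist a Borel indicator $\chi$, a finite partition on whose cells $\chi$ and $\psi$ are constant, and histories $\omega_0,\omega_1$ of lengths $k_0,k_1$ such that

$$\pi_j:=E[\chi(\xi_{k_j})\,|\,\omega_j]\quad\text{satisfy}\quad\kappa:=\pi_1-\pi_0\ne0.$$

Otherwise, all such conditional expectations would equal $E[\chi(\xi_1)]$. Every $\xi_k$ with $k\ge1$ would then be independent of $\mathcal F_k$ and distributed as $\xi_1$, contrary to $N(\xi)>1$. Fix these objects. Constants in $O(\cdot)$ below depend only on them and on $\xi$.

**(Step 2)** *Construction of the plant.*

Let $L=L_0mn^2$, where $L_0\ge7$ is a sufficiently large integer independent of $H$. Put $\beta=L^8$, $\Omega=L^{13}$ and $\Lambda=\mathrm{diag}(1,\dots,n)$, and let $\mathbf 1$ be the all-ones vector. The control input is $u=(g,h)$ with $g,h\in\mathbf R^n$. The disturbance consists of $w^0,\dots,w^4\in\mathbf R^n$ and $w^5\in\mathbf R$.

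For $j=0,1$, feed $\Omega w^j$ into a delay line whose gains are the indicators of the cells of $\omega_j$. Delete the last stage of this line, and let $o^j_k$ be the vector that this stage would have held at time $k+1$. The remaining states $c,d,v,v'\in\mathbf R^n$ and the output are given by

$$
\begin{aligned}
c_{k+1}&=o_k^0+o_k^1,\\
d_{k+1}&=w_k^2+L^2\Lambda^{-1}\mathbf 1\,w_k^5,\\
v_{k+1}&=\beta\big(\psi_kg_k+(1-\psi_k)\Lambda^2d_k\big)+o_k^1+L^{-1}w_k^3,\\
v'_{k+1}&=-\beta\big(\psi_kd_k+(1-\psi_k)g_k\big)+L^{-1}w_k^4,\\
z_k&=\big(h_k-\chi(\xi_k)c_k,\ \ L^{-3}g_k,\ \ L^{-1}Hg_k\big),
\end{aligned}
$$

where $\psi_k=\psi(\xi_k)$. This plant $M$ is open-loop stable, because its states are connected without cycles.

For a constant gain $F$, let $K$ be its block from $d$ to $g$. Let $F_c,F_v,F_{v'}$ be its blocks from $c,v,v'$ to $h$. Its other blocks are arbitrary.

Consider the impulse $w_0^j=e_i$ with $j\in\{0,1\}$. On $\omega_j$, the trajectory up to time $k=k_j$ is deterministic, and $c_k=\Omega e_i$. Hence

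$$E\big[\|h_k-\chi(\xi_k)c_k\|^2\,\big|\,\omega_j\big]=\Omega^2\pi_j(1-\pi_j)+\|h_k-\pi_j\Omega e_i\|^2. \tag{12}$$

For every $F$, the first terms contribute

$$J_0:=n\Omega^2\sum_{j=0,1}\Pr(\omega_j)\pi_j(1-\pi_j)$$

to $\|G_F\|_2^2$. All other contributions are non-negative.

**(Step 3)** *If $H\tau=0$ for a sign vector $\tau$, then $J_{\rm c}(M)\le J_0+1/2$.*

Take

$$K=\Lambda\,\mathrm{diag}(\tau),\quad F_c=\pi_0I,\quad F_v=\kappa I,\quad F_{v'}=\kappa K,$$

and set the other blocks to zero. The closed loop has no cycles and is stable.

The channels $w^0,w^1$ cost exactly $J_0$. In the channels $w^2,w^5$, the input $h_2$ equals $\kappa\beta(g_1-Kd_1)$ or $\kappa\beta(\Lambda^2d_1-Kg_1)$. Both vanish, because $g_1=Kd_1$ and $K^2=\Lambda^2$. The remaining cost arises at time $1$ and equals

$$L^{-6}\|K\|^2+L^{-2}\big(\|HK\|^2+n+\kappa^2n+\kappa^2\|K\|^2\big)\le20mn^3L^{-2}\le1/2.$$

**(Step 4)** *If $\|G_F\|_2^2\le J_0+1$ for some $F$, then $H\tau=0$ for a sign vector $\tau$.*

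The contributions other than $J_0$ sum to at most $1$. The costs at time $1$ in the channels $w^2,\dots,w^5$ give

$$\|K\|\le L^3,\qquad\|F_v\|,\ \|F_{v'}\|\le L,\qquad\|HK\Lambda^{-1}\mathbf 1\|\le L^{-1}. \tag{13}$$

Consider again the impulse $w_0^j=e_i$, on $\omega_j$ at time $k=k_j$. The delay lines and $d_k$ are zero. The pair $(v_k,v_k')$ differs from $(j\Omega e_i,0)$ by a vector of norm $\beta\|g_{k-1}\|$. The cost of $g$ shows that the sum of $\|g_{k-1}\|^2$ over $i$ is $O(L^6)$. The second term of (12), together with (13), therefore gives

$$\Omega\,\|F_c+jF_v-\pi_jI\|=O(\beta L^4)\qquad(j=0,1).$$

Subtracting yields $\|F_v-\kappa I\|=O(L^{-1})$. For large $L_0$, the matrix $F_v$ is thus invertible, and its inverse has operator norm at most $2/|\kappa|$.

In the channel $w^2$, only $v$ and $v'$ can be nonzero at time $2$. Both values of $\psi_1$ have positive probability, so the cost of $h_2$ gives

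$$\|F_vK-F_{v'}\|=O(\beta^{-1}),\qquad\|F_v\Lambda^2-F_{v'}K\|=O(\beta^{-1}).$$

Put $\Delta=K^2-\Lambda^2$. Since

$$F_v\Delta=(F_vK-F_{v'})K-(F_v\Lambda^2-F_{v'}K),$$

we have $\|\Delta\|=O(L^{-5})$. Consequently,

$$\|K\Lambda^2-\Lambda^2K\|=\|\Delta K-K\Delta\|=O(L^{-2}).$$

The diagonal entries of $\Lambda^2$ are distinct integers, so the off-diagonal part of $K$ has norm $O(L^{-2})$. The diagonal of $\Delta$ then gives $K_{ii}^2=i^2+O(L^{-4})$.

Let $\tau_i$ be the sign of $K_{ii}$. Since $\|\Lambda^{-1}\mathbf 1\|\le2$, each entry of $K\Lambda^{-1}\mathbf 1-\tau$ is $O(L^{-2})$. By (13) and the row sums of $H$, each entry of $H\tau$ is $O(L^{-1})$. These entries are integers, so they vanish for large $L_0$.

To finish the reduction, let $M_0$ be the plant $M$ with the channels $w^2,\dots,w^5$ removed. By (12) and the gain $F_c=\pi_0I$, $F_v=\kappa I$, we have $J_{\rm c}(M_0)=J_0$. The difference $J_{\rm c}(M)-J_{\rm c}(M_0)$ is at most $1/2$ for satisfiable $H$ and at least $1$ otherwise. Two evaluations with error $1/10$ distinguish these cases. The possibly irrational probabilities of $\xi$ do not enter the construction of either plant. ∎

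If the $\xi_k$ are identically distributed but not independent, both hypotheses of Theorem 3 hold. Among identically distributed processes, therefore, constant-gain synthesis is solved by the LMI of [1] in the independent case and is NP-hard in every other case, however weak the dependence.

## V. Examples

**Example 1 (correlated delays).** Let $\theta$ be the stationary Markov chain on $\{-1,1\}$ with $E[\theta_{k+1}|\theta_k]=\rho\theta_k$, where $0<\rho<1$. Given $\theta$, let the delays $\xi_k$ be independent with densities $f_{\theta_k}$.

If $f_1$ and $f_{-1}$ have disjoint supports, then $N(\xi)=2$, and Theorem 1 gives an exact LMI. If they are exponential densities with different rates, then

$$E[\theta_1|\xi_0]=\rho\,\frac{f_1(\xi_0)-f_{-1}(\xi_0)}{f_1(\xi_0)+f_{-1}(\xi_0)}$$

has an atomless distribution. Hence $N(\xi)=\infty$, and no finite condition exists. The same conclusion holds for a nondegenerate Gaussian first-order autoregressive process with nonzero correlation. Constant-gain synthesis is NP-hard in all these cases.

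**Example 2 (a queue).** Let $\theta_k\in\{-1,1\}$ drive the queue length $n_{k+1}=\max(n_k+\theta_k,0)$, with $n_0=0$. Given the past, let $\theta_k=1$ with probability $1/2$ if $n_k=0$, and with probability $1/3$ otherwise. Put $\xi=(\theta,\eta)$, where $\eta$ is independent of $\theta$, i.i.d. and uniform on $(0,1]$.

There are only two one-step laws $\mu_s$, so Steps 1–3 of the proof of Theorem 2 reveal no obstruction. However, from queue length $n$, a run of $l\ge n$ values $-1$ has probability $(2/3)^n(1/2)^{l-n}$. Different queue lengths thus give different predictive states, and $N(\xi)=\infty$.

The numbers $0,1/3,1/2,2/3$ reduce modulo $5$ to the distinct residues $0,2,3,4$. We may therefore take $q=\ell=5$ and

$$U_{ab}=\{\theta=a,\ (b-1)/5<\eta\le b/5\}.$$

By Steps 4 and 5, the optimal cost of the stable scalar plant (8), which here has ten inputs, is a transcendental function of its coefficients.

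## VI. Conclusions

Among processes with atomless marginal distributions, those admitting an exact finite condition for gain-scheduled $H_2$ synthesis were shown to be precisely those with finitely many predictive states. Constant-gain synthesis was shown to be NP-hard for every fixed process with more than one predictive state and nonconstant $\xi_1$.

Two questions remain open. The first is whether Theorem 2 extends to processes with atoms when no white noise is appended. For finite-valued processes, Step 2 of its proof still shows that a finite condition forces finitely many one-step laws. The second is the corresponding classification for stabilization alone.
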